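# Convolution representations of the ambiguities in continuous-time phase retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two finitely supported sequences have the same Fourier intensity exactly when, up to rotation and shift, one arises from the other by reflecting and conjugating a convolution factor. For compactly supported functions on the real line, one such step does not reach all solutions. We ask how many steps are needed, and how often a single one is enough. We show that two steps always suffice, with compactly supported factors that are smooth whenever the signal is. For a solution obtained by flipping the zeros at random, the existence of a one-step representation obeys a law of the iterated logarithm. If $T$ is the support length, the critical decay of the Fourier intensity is $\exp\bigl(-\sqrt{\pi T|\omega|\log\log|\omega|}\bigr)$, and the constant $\pi T$ is sharp.

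**Key words:** one-dimensional phase retrieval, compact support, convolution factorization, zero flipping, law of the iterated logarithm

**AMS Subject classifications:** 30D15, 42A85, 60F15, 94A12

## 1. Introduction

In crystallography and optics, often only the modulus of the Fourier transform of a signal can be measured. In one dimension, these data leave a large solution set even if the support is compact. An accurate description of this set is the starting point for many uniqueness results that use additional measurements.

In the frequency domain, the description is classical. All solutions arise by reflecting zeros of the analytically continued Fourier transform, [Aku56, Wal63, Hof64]. For finitely supported signals, there is also a description in the time domain. Writing $\tilde p:=\overline{p(-\,\cdot)}$, any two solutions have the form $p*q$ and $\tilde p*q$ up to rotation and shift. This result goes back to Rosenblatt and Seymour [RS82], see also [BP15, Theorem 2.3] and [Edi19].

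The passage to compactly supported distributions is discussed by Rosenblatt [Ros84]. Here the two transforms can still be written as $PQ$ and $P^*Q$ with holomorphic factors, where $P^*(z):=\overline{P(\bar z)}$, see [McD04, Proposition 1] and [JKP20, Corollary 3.8]. These statements do not bound the factors on the real axis, so they do not yield a convolution in the time domain. In his study of interference measurements, Beinert states that the factors can be chosen of exponential type and compares this with the discrete convolution theorem, [Bei17, Proposition 3.4 and Remark 3.6]. A short argument with Lindelöf's theorem shows that even exponential type is not always attainable.

We claim no priority for the mere failure of a single convolution. Our subject is the two questions that it raises, which do not seem to have been considered. Can every solution be reached by reflecting compactly supported factors several times in succession? And is a typical solution reached in one step?

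Both questions are related to the problem of Ehrenpreis whether every test function on the line is a convolution of two test functions. It was solved for regularly distributed zeros by Dickson [Dic89] and in general by Yulmukhametov [Yul99]. In that problem, one is free to choose how the zeros are divided between the factors. In ours, the division is prescribed by the two given signals.

We proceed as follows. In section 2, we reduce the existence of a convolution representation to an estimate for a signed logarithmic potential. In section 3, we prove that any two solutions are connected by two convolution steps (Theorem 3.3), and that this number is optimal. In section 4, we flip each zero with probability one half and find the decay of the Fourier intensity at which the probability of a one-step representation jumps from zero to one (Theorem 4.1).

## 2. Ambiguities and convolutions

### 2.1. Flipping the zeros

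A *signal* is a non-zero function $f\in L^2(\mathbb R)$ with compact support. Its *support length* $T$ is the length of the convex hull of the support. Capital letters denote transforms,
$$F(z):=\int_{-\infty}^\infty f(t)\,e^{-izt}\,dt\qquad(z\in\mathbb C),$$
and the *Fourier intensity* is the restriction of $|F|$ to $\mathbb R$. The transform of $\tilde f$ is $F^*$. We enumerate the zeros of $F$ with multiplicity as $(\xi_j)_{j\in\mathbb N}$. The letter $C$ stands for constants that may change from line to line.

We use the following classical facts, see [Hör90, Section 7.3], [Lev96, Lectures 16 and 17], and [Boa54, Section 2.10].

- **(F1) Paley–Wiener–Schwartz.** An entire function is the transform of a compactly supported distribution if and only if it is bounded by $C(1+|z|)^Ne^{B|\operatorname{Im}z|}$ for some $B$, $C$, $N$.
- **(F2) Titchmarsh–Cartwright.** We have $\sum_{\xi_j\ne0}|\operatorname{Im}(1/\xi_j)|<\infty$. For every $\delta\in(0,\pi)$, each of the two sectors $|\arg(\pm z)|<\delta$ contains $Tr/(2\pi)+o(r)$ zeros of modulus at most $r$.
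- **(F3) Poisson representation.** If $F$ has no zeros in the open upper half-plane, then $\log|F(x+iy)|$ equals there the Poisson integral of $\log|F|$ plus $by$, with a real constant $b$.
- **(F4) Lindelöf.** For the zeros $\xi$ of a non-zero entire function of exponential type, the sums $\sum_{0<|\xi|\le r}1/\xi$ are bounded in $r$.

For a sign sequence $\sigma\in\{\pm1\}^{\mathbb N}$, let $\xi_j^\sigma:=\xi_j$ if $\sigma_j=1$ and $\xi_j^\sigma:=\bar\xi_j$ otherwise. For $\Lambda\subset\mathbb N$, we put
$$\Pi_\Lambda^\sigma(z):=\prod_{j\in\Lambda}\Bigl(1-\frac z{\xi_j^\sigma}\Bigr)e^{r_jz},\qquad r_j:=\operatorname{Re}\frac1{\xi_j}.$$
If $\xi_j=0$, the factor is $z$ and $r_j:=0$. By (F2), the product converges to an entire function of order at most one. Its modulus on $\mathbb R$ does not depend on $\sigma$, and $(\Pi^\sigma_\Lambda)^*=\Pi^{-\sigma}_\Lambda$.

**Lemma 2.1.** *Let $a\in\mathbb R$. If $P(z):=e^{az}\,\Pi_\Lambda^\sigma(z)$ is polynomially bounded on $\mathbb R$, then $P$ is the transform of a compactly supported distribution.*

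*Proof.* For real $y$, we have
$$|1-iy/\xi|^2\le\bigl(1+y^2/|\xi|^2\bigr)\,e^{2|y\operatorname{Im}(1/\xi)|}.$$
Hence (F2) gives $|P(iy)|\le Ce^{B|y|}$. For large $N$, the function $(z+i)^{-N}e^{iBz}P(z)$ is thus bounded on the boundary of both upper quadrants. Since its order is at most one, it is bounded inside by the Phragmén–Lindelöf principle. The lower quadrants are analogous, and (F1) applies. ∎

By Hadamard's theorem, $F(z)=c\,e^{(a_0-it_0)z}\,\Pi^{\mathbf 1}_{\mathbb N}(z)$ with real $a_0$ and $t_0$. Lemma 2.1 and Plancherel's theorem show that
$$F_\sigma(z):=|c|\,e^{a_0z}\,\Pi^\sigma_{\mathbb N}(z)$$
is the transform of a signal $f_\sigma$ with the same intensity as $f$. Conversely, every signal $g$ with this intensity satisfies $GG^*=FF^*$ and therefore equals some $f_\sigma$ up to a shift and a rotation, that is, a unimodular factor. This is the characterization in [Aku56, Wal63, Hof64].

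**Definition 2.2.** A signal $g$ is a *convolution ambiguity* of $f$, written $f\sim g$, if there are compactly supported distributions $p$ and $q$ with
$$f=p*q\qquad\text{and}\qquad g=\tilde p*q .$$

This relation is symmetric. It is not affected by rotations and shifts: multiplying $P$ by $e^{-i(\alpha-tz)/2}$ and $Q$ by the inverse preserves $PQ$ and multiplies $P^*Q$ by $e^{i(\alpha-tz)}$.

We call a common zero of $F$ and $F^*$ *symmetric*. Such zeros are exceptional, since $e^{\eta t}f(t)$ has the transform $F(z+i\eta)$ and thus has symmetric zeros for only countably many real $\eta$.

### 2.2. A criterion for convolution ambiguities

After multiplying by a constant, we may assume $|F|\le1$ on $\mathbb R$. An arrow ${}^\downarrow$ indicates the choice of signs that places all zeros in the closed lower half-plane. Comparing factor by factor, we obtain
$$|\Pi^\sigma_\Lambda(x)|\le|\Pi^\downarrow_\Lambda(x+i)|\qquad(x\in\mathbb R).\tag{1}$$
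We put
$$w_j:=\operatorname{Re}\xi_j+i\,(1+|\operatorname{Im}\xi_j|)\qquad\text{and}\qquad\ell_j(x):=\log|1-x/w_j| .$$
Then
$$\log\bigl|\Pi^\downarrow_\Lambda(x+i)/\Pi^\downarrow_\Lambda(i)\bigr|=\sum_{j\in\Lambda}\bigl(\ell_j(x)+r_jx\bigr).\tag{2}$$
The series converges absolutely and locally uniformly because $r_j-\operatorname{Re}(1/w_j)=O(|w_j|^{-2})$. For real $x$ and $\operatorname{Im}w\ge1$, the inequalities $|w|\ge1$ and $|x-w|\ge1$ give
$$\bigl|\log|1-x/w|\bigr|\le\log(1+|x|).\tag{3}$$

We now introduce the smoothed logarithmic intensity and the signed potential
$$u(x):=\frac1\pi\int_{-\infty}^\infty\frac{\log|F(t)|}{1+(t-x)^2}\,dt,\qquad S_\sigma(x):=\sum_{j}\sigma_j\bigl(\ell_j(x)+r_jx\bigr).$$
From (F3) and (1), we get
$$\log|F(x)|-b\;\le\;\log|F^\downarrow(x+i)|-b\;=\;u(x)\;\le\;0 .\tag{4}$$
We call $\sigma$ *admissible* if there are real $a$ and $C$ with
$$u(x)+|S_\sigma(x)+ax|\le C\log(2+|x|)\qquad(x\in\mathbb R).\tag{5}$$

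**Proposition 2.3.**

(i) *If $\sigma$ is admissible, then $f_\tau\sim f_{\sigma\tau}$ for every sign sequence $\tau$. If the exponential of the left-hand side of (5) decays faster than every power, both factors can be chosen smooth.*

(ii) *Suppose that $F$ has no symmetric zeros. If $F=PQ$ and $F_\sigma=P^*Q$ with entire $P$ and $Q$, then the zeros of $P$ are exactly the $\xi_j$ with $\sigma_j=-1$. Moreover, $f\sim f_\sigma$ holds if and only if $\sigma$ is admissible.*

*Proof.* (i) With $\Lambda:=\{j:\sigma_j=-1\}$, we define
$$P(z):=e^{(a_0-a)z/2}\,\Pi^\tau_\Lambda(z),\qquad Q(z):=|c|\,e^{(a_0+a)z/2}\,\Pi^\tau_{\mathbb N\setminus\Lambda}(z).\tag{6}$$
Then $F_\tau=PQ$ and $F_{\sigma\tau}=P^*Q$. By (2) and (4), we have, up to additive constants,
$$2\log|P^\downarrow(x+i)|=u(x)-S_\sigma(x)-ax,\qquad 2\log|Q^\downarrow(x+i)|=u(x)+S_\sigma(x)+ax.\tag{7}$$
In view of (1), both $|P(x)|^2$ and $|Q(x)|^2$ are at most $C\exp(u(x)+|S_\sigma(x)+ax|)$. Both claims now follow from Lemma 2.1.

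(ii) Let $\xi$ be a zero of $F$. Then $P^*(\xi)\ne0$, since otherwise $F^*(\xi)=0$. The multiplicity of $\xi$ in $Q$ therefore equals that in $F_\sigma$, which is the number of $j\notin\Lambda$ with $\xi_j=\xi$. This identifies the zeros of $Q$ and of $P$.

If $f\sim f_\sigma$, Hadamard's theorem thus shows that the transforms of the two factors have the form (6) with $\tau=\mathbf 1$ and some real $a$, up to constants and factors $e^{itz}$ with real $t$. Hence $P^\downarrow$ and $Q^\downarrow$ are polynomially bounded on $\mathbb R$. By Lemma 2.1 and (F1), they are also polynomially bounded on $\mathbb R+i$, and (7) yields (5). The converse is (i). ∎

## 3. Representation by two convolutions

### 3.1. Balancing an arbitrary set of zeros

Our aim is to write every sign sequence as a product of two admissible ones. For this, we have to split an arbitrary subset of the zeros into two parts with nearly equal potentials. Splittings of this kind underlie [Yul99]. We prove the required version directly, starting from the well-known rounding argument of Beck and Fiala [BF81].

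**Lemma 3.1.** *Let $v_1,\dots,v_n$ be sequences with entries $v_l(m)\in[-1,1]$. Then there are signs $\varepsilon_l$ such that $\bigl|\sum_l\varepsilon_lv_l(m)\bigr|\le2m$ for all $m\ge1$.*

*Proof.* We move a point $t\in[-1,1]^n$, starting at the origin. If exactly $k\ge1$ coordinates lie in $(-1,1)$, we change only these, in a direction that preserves $\sum_lt_lv_l(m)$ for $m=1,\dots,k-1$, until one of them reaches $\pm1$. The process ends at a sign vector. The $m$th sum stays zero as long as more than $m$ coordinates are free. Afterwards, at most $m$ coordinates change, each by at most two. ∎

**Lemma 3.2.** *There is an absolute constant $C_0$ with the following property. For every finite family $W$ of points with $\operatorname{Im}w\ge1$, there are signs $\tau_w$ such that*
$$\Bigl|\sum_{w\in W}\tau_w\log|1-x/w|\Bigr|\le C_0\log(2+|x|)\qquad(x\in\mathbb R).$$

*Proof.* For $s\ge0$, we call the strip $2^s\le\operatorname{Im}w<2^{s+1}$ the $s$th row and divide it into the squares $2^s\bigl([n,n+1)+i[1,2)\bigr)$ with $n\in\mathbb Z$. Choose $s^*$ such that $|w|<2^{s^*}$ on $W$.

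We treat the rows $s=0,\dots,s^*$ in turn. In each square that currently contains an odd number of points, we *lift* one point to the next row by doubling its imaginary part. The remaining points of each square are grouped into pairs, whose members will receive opposite signs. At most two squares of row $s^*$ are occupied, so at most two points are lifted out of this row. They receive the sign $+1$.

If $w$ passes through the positions $w=w^{(0)},\dots,w^{(k)}$, then
$$\log|x-w|=\sum_{l<k}\log\frac{|x-w^{(l)}|}{|x-w^{(l+1)}|}+\log|x-w^{(k)}| .$$
We assign the $l$th quotient to the row of $w^{(l)}$ and the last term to the row of $w^{(k)}$. For $s\le s^*$, let $\Phi_s(x)$ be the sum of all terms assigned to row $s$, each multiplied by the sign of its point. We claim that the pairs of row $s$ can be signed such that
$$|\Phi_s|\le C\qquad\text{and}\qquad|\Phi_s'|\le C\,2^{-s}\tag{8}$$
on $\mathbb R$ with an absolute constant, whatever the signs of the points lifted out of this row may be. The lemma then follows from
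$$\sum_s|\Phi_s(x)-\Phi_s(0)|\le C\sum_{s\ge0}\min(1,2^{-s}|x|)\le C\log(2+|x|)$$
and from (3), applied to the at most two remaining points.

The contributions of lifts and of pairs are invariant under simultaneous dilation of $x$ and the points, so we only have to prove (8) for $s=0$. The $n$th square has the centre $c_n:=n+\frac12+\frac32i$. A lift of $\alpha+i\beta$ from this square contributes
$$\pm\frac12\log\Bigl(1+\frac{3\beta^2}{(x-\alpha)^2+\beta^2}\Bigr).$$
This function and its derivative are $O(|x-c_n|^{-2})$. Since there is at most one lift per square, and $\sum_n|x-c_n|^{-2}$ is bounded, the lifts satisfy (8).

Let $(w_l,w_l')$ be the pairs in the $n$th square, at their final positions. Their distance from $c_n$ is at most $2^{-1/2}$. We apply Lemma 3.1 to the sequences whose entries $2m-1$ and $2m$ are the real and imaginary parts of $2^{m/2-1}\bigl((w_l-c_n)^m-(w_l'-c_n)^m\bigr)$. The resulting moments
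$$M_{n,m}:=\sum_l\varepsilon_l\bigl((w_l-c_n)^m-(w_l'-c_n)^m\bigr)$$
satisfy $|M_{n,m}|\le16m\,2^{-m/2}$. We give $w_l$ the sign $\varepsilon_l$ and $w_l'$ the sign $-\varepsilon_l$. Because $|x-c_n|\ge\frac32$, the pairs of this square contribute
$$-\operatorname{Re}\sum_{m\ge1}\frac{M_{n,m}}{m\,(x-c_n)^m}=-\operatorname{Re}M_{n,1}\,\operatorname{Re}\frac1{x-c_n}+O\bigl(|x-c_n|^{-2}\bigr),$$
where we have used $|\operatorname{Im}(x-c_n)^{-1}|=\frac32|x-c_n|^{-2}$. The derivative of the whole series is $O(|x-c_n|^{-2})$.

It remains to sum the leading terms. Going through the squares from left to right, and reversing all $\varepsilon_l$ of a square where necessary, we keep the partial sums of $\operatorname{Re}M_{n,1}$ in $[-16,16]$. The sequence $n\mapsto\operatorname{Re}(x-c_n)^{-1}$ is bounded and has bounded variation, uniformly in $x$. Summation by parts completes the proof of (8). ∎

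### 3.2. Connecting arbitrary solutions

**Theorem 3.3.** *Let $f$ and $g$ be signals with the same Fourier intensity. Then there are compactly supported distributions $p_1$, $q_1$, $p_2$, $q_2$ such that*
$$f=p_1*q_1,\qquad\tilde p_1*q_1=p_2*q_2,\qquad\tilde p_2*q_2=g .$$
*More generally, any finitely many signals $g_1,\dots,g_n$ with the same intensity have a common convolution ambiguity $h$. If the signals are smooth, all factors can be chosen smooth.*

*Proof.* It suffices to prove the general statement. With $f:=g_1$, we may assume $g_k=f_{\sigma^{(k)}}$. We divide $\mathbb N$ into at most $2^n$ classes $J$ on each of which all $\sigma^{(k)}$ are constant.

Fix a class $J$ and apply Lemma 3.2 to the points $w_j$ with $j\in J$ and $j\le N$. With the resulting signs $\tau^N_j$ and $a_N:=-\sum\tau^N_jr_j$, we have
$$\Bigl|a_Nx+\sum_{j\in J,\,j\le N}\tau^N_j\bigl(\ell_j(x)+r_jx\bigr)\Bigr|\le C_0\log(2+|x|).$$
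Taking $x=1$ and using the absolute convergence in (2), we see that $(a_N)$ is bounded. Along a subsequence, $a_N$ converges to some $a_J$ and each $\tau_j^N$ converges to a sign $\tau_j$. Dominated convergence gives
$$\Bigl|a_Jx+\sum_{j\in J}\tau_j\bigl(\ell_j(x)+r_jx\bigr)\Bigr|\le C_0\log(2+|x|).$$

Doing this for every class defines a sign sequence $\tau$. On each class, $\sigma:=\sigma^{(k)}\tau$ equals $\tau$ or $-\tau$. For a suitable $a=\sum_J\pm a_J$, we therefore obtain
$$|S_\sigma(x)+ax|\le2^nC_0\log(2+|x|).$$
Since $u\le0$, the sequence $\sigma$ is admissible. By Proposition 2.3, $h:=f_\tau$ satisfies $h\sim f_{\sigma\tau}=g_k$.

If $f$ is smooth, so is $f^\downarrow$, because it has the same intensity. Then $F^\downarrow(\cdot+i)$, and hence $e^u$, decays faster than every power. Proposition 2.3 now provides smooth factors. ∎

**Remark 3.4.** For $n=1$, the smooth case yields that every test function is a convolution of two test functions. This is Yulmukhametov's theorem [Yul99]. The new content of Theorem 3.3 is that two suitably matched factorizations generate any prescribed ambiguity.

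The number two cannot be lowered.

**Proposition 3.5.** *Suppose that $F$ has no symmetric zeros. Then the set of all $\sigma$ for which $F=PQ$ and $F_\sigma=P^*Q$ with entire factors of exponential type is meagre in $\{\pm1\}^{\mathbb N}$. In particular, $f\not\sim f_\sigma$ for a residual set of $\sigma$.*

*Proof.* By Proposition 2.3(ii) and (F4), every such $\sigma$ satisfies
$$\sup_{r>0}\;\Bigl|\sum_{\sigma_j=-1,\ |\xi_j|\le r}r_j\Bigr|\le N$$
for some integer $N$. For fixed $N$, this condition defines a closed set. Any finite initial segment can be continued by setting $\sigma_j=-1$ exactly when $r_j>0$, and then the sums diverge by (F2). Hence the closed set has no interior. ∎

**Remark 3.6.** An explicit example comes from Cauchy's beta integral. For real $\alpha$ and $\beta$, the signal
$$g_{\alpha,\beta}(t):=\frac{e^{-(\alpha+\beta)t/2}\,\bigl(2\cos\frac t2\bigr)^{i(\alpha-\beta)}}{\Gamma(1+i(\alpha-\beta))}\qquad(|t|<\pi)$$
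has the transform $2\pi/\bigl(\Gamma(1+i\alpha-z)\,\Gamma(1-i\beta+z)\bigr)$ with the zeros $n+i\alpha$ and $-n+i\beta$ for $n\ge1$. Its intensity does not depend on the signs of $\alpha$ and $\beta$. For $f=g_{-1,-1}=e^t$ and $g=g_{1,-1}$, the factor $P$ must have exactly the zeros $n-i$ with $n\geq 1$, so it is not of exponential type by (F4). Thus "of exponential type" in [Bei17, Proposition 3.4] has to be replaced by "of order at most one". The uniqueness theorem derived from that proposition only needs entire factors and is not affected.

**Remark 3.7.** Theorem 3.3 has no analogue for the interference with an unknown reference, where $|F|$, $|H|$, and $|F+H|$ are given. The pairs $(g_{1,2},g_{1,3})$ and $(g_{-1,2},g_{-1,3})$ have the same data, because both transforms are multiplied by the same unimodular function. A common step $(p*q,\,p*q')\mapsto(\tilde p*q,\,\tilde p*q')$ flips only common zeros, which here have the form $n\pm i$ with $n\ge1$. By (F4), the indices flipped in one step satisfy $\sum1/n<\infty$. Hence no finite number of common steps connects the two pairs.

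## 4. Representation by a single convolution

### 4.1. The critical decay of the Fourier intensity

We now choose the signs $\sigma_j$ independently and uniformly at random. To measure the decay of the intensity, we put $I_k:=\{x\in\mathbb R:2^k\le|x|\le2^{k+1}\}$ and
$$d_k:=\min_{x\in I_k}\frac{\log^2|F(x)|}{\pi T|x|},\qquad\rho(f):=\inf\Bigl\{\lambda>0:\sum_{k\ge1}e^{-\lambda d_k}<\infty\Bigr\}\in[0,\infty].$$
Multiplying $f$ by a non-zero constant changes $\sqrt{d_k}$ by $o(1)$ and hence preserves $\rho(f)$. We may therefore keep the normalization $|F|\le1$.

**Theorem 4.1.** *Let $f$ be a signal.*

(i) *If $\rho(f)<1$, then almost surely $f=p*q$ and $f_\sigma=\tilde p*q$ with smooth, compactly supported $p$ and $q$.*

(ii) *If $\rho(f)>1$ and $F$ has no symmetric zeros, then almost surely there is no such representation, not even with compactly supported distributions.*

The proof is given in section 4.3. To interpret the theorem, consider the inequality
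$$|F(x)|\le\exp\bigl(-\kappa\sqrt{|x|\log\log|x|}\bigr).$$
If it holds for all large $|x|$ with some $\kappa>\sqrt{\pi T}$, then $\rho(f)\le\pi T/\kappa^2<1$. This covers all signals in a Gevrey class of order less than two. If the reverse inequality holds with some $\kappa<\sqrt{\pi T}$ at one point of each $I_k$ for large $k$, then $\rho(f)>1$. For every signal that is not smooth, we have $\liminf d_k=0$ and thus $\rho(f)=\infty$.

### 4.2. Fluctuations of the signed potential

Since $\sum r_j^2<\infty$, the series $\sum\sigma_jr_j$ converges almost surely. Hence
$$X(x):=S_\sigma(x)-x\sum_j\sigma_jr_j=\sum_j\sigma_j\ell_j(x)$$
is almost surely a continuous function. Its variance is $V(x):=\sum_j\ell_j(x)^2$, and Hoeffding's inequality gives
$$\mathbb P\bigl(|X(x)|\ge y\bigr)\le2\exp\bigl(-y^2/(2V(x))\bigr).\tag{9}$$

Clusters of zeros can make $V$ large. Near such clusters, however, the intensity is very small. We therefore need precise estimates only on the closed set
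$$E:=\{x:|x|\ge2,\ u(x)\ge-|x|^{2/3}\}.$$

**Lemma 4.2.**

(i) *For $|x|\ge2$, we have $V(x)\le C|x|\log^2|x|$.*

(ii) *As $|x|\to\infty$ within $E$, we have $V(x)/|x|\to\pi T/2$. For every $\eta>0$, there is an integer $m$ such that the indices with $2^{-m}|x|<|w_j|<2^m|x|$ contribute at least $(1-\eta)\pi T|x|/2$ to $V(x)$ for all large $|x|$ with $x\in E$.*

(iii) *For $x,y\in E\cap I_k$, we have $\sum_j(\ell_j(x)-\ell_j(y))^2\le C\,2^{2k/3}|x-y|^{1/3}$.*

*Proof.* Let $n_x(r)$ be the number of $j$ with $|w_j-x|\le r$. It vanishes for $r<1$ and equals the number of zeros of $F^\downarrow$ within distance $r$ of $x+i$. We apply Jensen's formula on the disc of radius $er$ around $x+i$. Since $|F^\downarrow(z)|\le Ce^{B|\operatorname{Im}z|}$, equation (4) yields $n_x(r)\le Cr+|u(x)|$. For all $r>0$, it follows that
$$n_0(r)\le Cr\qquad\text{and}\qquad n_x(r)\le Cr+|x|^{2/3}r^{1/3}\quad(x\in E).\tag{10}$$

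(i) We use (3) for the $O(|x|)$ indices with $|w_j|\le2|x|$. The other indices satisfy $|\ell_j(x)|\le2|x|/|w_j|$ and contribute $O(|x|)$ by (10).

(ii) With $\nu_x:=|x|^{-1}\sum_j\delta_{w_j/x}$, we have
$$\frac{V(x)}{|x|}=\int\log^2|1-1/\zeta|\,d\nu_x(\zeta).$$
By (F2), the measures $\nu_x$ converge vaguely to $T/(2\pi)$ times the Lebesgue measure on $\mathbb R$. For $x\in E$, the bounds (10) become
$$\nu_x(|\zeta|\le r)\le Cr\qquad\text{and}\qquad\nu_x(|\zeta-1|\le r)\le Cr+r^{1/3}.$$
The integrand is continuous except for squared logarithmic singularities at $0$ and $1$, and it is $O(|\zeta|^{-2})$ at infinity. Summing over dyadic annuli, we see that small neighbourhoods of $0$, $1$, and $\infty$ contribute arbitrarily little, uniformly in $x\in E$. Both assertions now follow from
$$\frac T{2\pi}\int_{-\infty}^\infty\log^2|1-1/t|\,dt=\frac{\pi T}2 .$$
Here the integral equals $\pi^2$ because $\pi^{-1}\log|t/(t-1)|$ is the Hilbert transform of the indicator function of $[0,1]$, and the Hilbert transform is an isometry on $L^2$.

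(iii) Let $\delta:=|x-y|$ and $\psi(r):=\log^2(1+\delta/r)$. By the triangle inequality,
$$(\ell_j(x)-\ell_j(y))^2\le\psi(|w_j-x|)+\psi(|w_j-y|).$$
Since $\psi$ decreases to zero, integration by parts and (10) bound the sum over $j$ by
$$C\int_0^\infty\psi(r)\bigl(1+2^{2k/3}r^{-2/3}\bigr)\,dr\le C\bigl(\delta+2^{2k/3}\delta^{1/3}\bigr).$$
As $\delta\le2^{k+2}$, the assertion follows. ∎

**Lemma 4.3.** *Almost surely, $X(x)=O\bigl(\sqrt{|x|}\,\log^2|x|\bigr)$ as $|x|\to\infty$.*

*Proof.* The grid $2^{-k}\mathbb Z\cap I_k$ has $O(4^k)$ points. By (9) and Lemma 4.2(i), the inequality $|X(x)|\ge\sqrt{|x|}\log^2|x|$ has probability at most $2e^{-k^2/C}$ at each of them. The Borel–Cantelli lemma gives the bound on the grids.

For $|x|\ge2$, the derivative $\ell_j'(x)+r_j=\operatorname{Re}(x-w_j)^{-1}+r_j$ is $O(1)$ if $|w_j|\le2|x|$ and $O(|x|/|w_j|^2)$ otherwise. Thus $|S_\sigma'(x)|\le C|x|$, and $X$ changes only by a bounded amount between neighbouring grid points. ∎

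### 4.3. Proof of the threshold

We follow the pattern of the classical law of the iterated logarithm, with a maximal inequality for the upper bound and independent blocks for the lower bound.

As maximal inequality, we use Dudley's bound [Ver18, Theorem 8.1.6]. Suppose that the increments of a continuous process have sub-Gaussian norm at most $D(x,y)$, where $D$ is a metric with diameter $\Delta$ and covering numbers $N(\epsilon)$. Then, with probability at least $1-2e^{-v^2}$, the oscillation of the process is at most an absolute constant times $\int_0^\Delta\sqrt{\log N(\epsilon)}\,d\epsilon+v\Delta$.

*Proof of Theorem 4.1(i).* Choose $\lambda$ and $\theta>0$ with $\rho(f)<\lambda<\theta^2<1$, and put $d_k':=\min(d_{k-1},d_k,d_{k+1})$. Then $\sum e^{-\lambda d_k'}<\infty$, and in particular $d_k'\to\infty$. Since $\log|F|\le0$, we obtain an upper bound for $u(x)$ by restricting its defining integral to $|t-x|\le\sqrt{|x|}$. This gives
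$$u(x)\le-(1-o(1))\sqrt{\pi T|x|\,d_k'}\tag{11}$$
uniformly for $x\in I_k$.

For a fixed integer $L$, we cut $I_k$ into $2L$ closed intervals $J$ of length $2^k/L$. If $J$ meets $E$, let $x_J$ be the point of $E\cap J$ with the smallest modulus. By (9) and Lemma 4.2(ii), we have for large $k$
$$\mathbb P\Bigl(|X(x_J)|\ge\theta\sqrt{\pi T|x_J|\,d_k'}\Bigr)\le2e^{-\lambda d_k'}.$$

By Hoeffding's inequality and Lemma 4.2(iii), Dudley's bound applies on $E\cap J$ with $D(x,y):=C\,2^{k/3}|x-y|^{1/6}$. The diameter is at most $\Delta_0:=C\,2^{k/2}L^{-1/6}$, and $N(\epsilon)\le C(\Delta_0/\epsilon)^6$ for $\epsilon\le\Delta_0$. We take $v=\sqrt{d_k'}\ge1$. With probability at least $1-2e^{-d_k'}$, the oscillation of $X$ on $E\cap J$ is then at most $CL^{-1/6}\sqrt{2^kd_k'}$. We fix $L$ so large that this is at most $\frac{1-\theta}2\sqrt{\pi T2^kd_k'}$.

All exceptional probabilities are summable over $k$ and $J$. Almost surely, we therefore have
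$$|X(x)|\le\frac{1+\theta}2\sqrt{\pi T|x|\,d_k'}\qquad(x\in E\cap I_k)$$
for all large $k$. Together with (11) and $d_k'\to\infty$, this yields
$$u(x)+|X(x)|\le-\sqrt{|x|}$$
for all $x\in E$ of large modulus. Outside $E$, the same inequality follows from $u(x)<-|x|^{2/3}$ and Lemma 4.3. Proposition 2.3(i) with $a=-\sum\sigma_jr_j$ provides the smooth factors. ∎

*Proof of Theorem 4.1(ii).* Choose $1<\lambda<\rho(f)$ and $\eta>0$ with $(1-\eta)\lambda>1$, and take $m$ from Lemma 4.2(ii). The series $\sum e^{-\lambda d_k}$ diverges, while its terms with $d_k>\log k$ have a finite sum. Hence there is a set $K$ within one residue class modulo $2m+1$ such that $d_k\le\log k$ on $K$ and $\sum_{k\in K}e^{-\lambda d_k}=\infty$.

For $k\in K$, let $x_k\in I_k$ attain the minimum that defines $d_k$. By (4),
$$u(x_k)\ge-\sqrt{\pi T|x_k|\,d_k}-b,\tag{12}$$
so $x_k\in E$ for large $k$. The index sets $\Lambda_k:=\{j:2^{-m}|x_k|<|w_j|<2^m|x_k|\}$ with $k\in K$ are disjoint. Consequently, the variables
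$$Y_k:=\sum_{j\in\Lambda_k}\sigma_j\ell_j(x_k)$$
are independent. For large $k$, their variances satisfy $V_k\ge(1-\eta)\pi T|x_k|/2$.

We put $y_k:=\sqrt{\pi T|x_k|}\,(\sqrt{d_k}+1)$, so that $y_k^2/(2V_k)\le(\sqrt{d_k}+1)^2/(1-\eta)$. By (3), every summand of $Y_k$ is $O(k)$. By the Berry–Esseen theorem, the distribution function of $Y_k/\sqrt{V_k}$ thus differs from the standard normal one by $O(k2^{-k/2})$. The normal tail beyond $t\geq 0$ is at least $e^{-t^2/2}/(C(1+t))$. Since $(1-\eta)\lambda>1$, we obtain
$$\mathbb P(|Y_k|\ge y_k)\ge C^{-1}e^{-\lambda d_k}-Ck\,2^{-k/2}.$$
By the second Borel–Cantelli lemma, $|Y_k|\ge y_k$ almost surely holds for infinitely many $k\in K$.

Next, we pass from $Y_k$ to $X(x_k)$. Given $k_0$, let $A_k$ be the event that $k$ is the first index in $K$ beyond $k_0$ with $|Y_k|\ge y_k$. Reversing all signs in $\Lambda_k$ preserves both the probability measure and $A_k$. It replaces $X(x_k)=Z_k+Y_k$ by $Z_k-Y_k$, and one of these two numbers has modulus at least $|Y_k|$. Therefore
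$$\mathbb P\bigl(A_k\cap\{|X(x_k)|\ge y_k\}\bigr)\ge\tfrac12\,\mathbb P(A_k).$$
We sum over $k$ and let $k_0\to\infty$. With probability at least one half, (12) then gives
$$u(x_k)+|X(x_k)|\ge\sqrt{\pi T|x_k|}-b$$
for infinitely many $k$.

On this event, (5) fails for $a=-\sum\sigma_jr_j$. For every other $a$, we have $S_\sigma(x)+ax=X(x)+a'x$ with $a'\ne0$. Since $u(x_k)$ and, almost surely, $X(x_k)$ are $o(|x_k|)$ by (12) and Lemma 4.3, condition (5) fails for these $a$ as well. Thus $\sigma$ is admissible with probability at most one half.

Finally, the admissible sequences form a countable union of closed sets. By (3), this union is invariant under changing finitely many signs. Kolmogorov's zero–one law shows that it has probability zero, and Proposition 2.3(ii) completes the proof. ∎

**Remark 4.4.** Every value of $\rho$ in $(0,\infty)$ occurs for signals without symmetric zeros, so the constant $\pi T$ cannot be changed. Take a compactly supported $\varphi\neq0$ of support length $T$ in the Gevrey class of order $3/2$. Let $\omega_k:=3\cdot2^{k-1}$ and $\gamma_k:=\exp(-\kappa\sqrt{\omega_k\log k})$, and consider
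$$f(t):=e^{\eta t}\varphi(t)\Bigl(A+\sum_{k\ge2}\gamma_ke^{i\omega_kt}\Bigr),\qquad A>\sum_k\gamma_k .$$
This signal has support length $T$. The transform $\Psi$ of $e^{\eta t}\varphi(t)$ is $O(e^{-|x|^{2/3}/C})$ on $\mathbb R$, and so $F(x)=\gamma_k\Psi(x-\omega_k)+O(e^{-2^{2k/3}/C})$ on $I_k$. It follows that $d_k/\log k\to\kappa^2/(\pi T)$ and $\rho(f)=\pi T/\kappa^2$. For all but countably many $\eta$, there are no symmetric zeros.

**Remark 4.5.** Some assumption on the symmetric zeros is necessary in Theorem 4.1(ii). The indicator function of an interval has $\rho=\infty$, but all its zeros are real, so every $f_\sigma$ is a convolution ambiguity. In the boundary case $\rho(f)=1$ without symmetric zeros, the proof shows that the probability of $f\sim f_\sigma$ is zero or one. We do not determine which value occurs.
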